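\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}

\title{When Can Truth-Revealing Delegations Be Found Efficiently?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, each member of a social network either votes or passes her votes on to a neighbor. In the optimal delegation problem (ODP), one of two alternatives is correct, $n$ voters are right independently with known accuracies, and we seek the delegations under which the correct alternative is most likely to win. Becker, D'Angelo, Delfaraz and Gilbert showed that ODP is hard to approximate, but has a $1/2$-approximation if the network is strongly connected or if no voter is misinformed, i.e., all accuracies are at least $1/2$. A coin flip meets the same guarantee. We ask whether delegations that are almost surely right can be found whenever they exist, and we show that the two hypotheses lead to opposite answers.

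Without misinformation, the answer is yes on every network. We give a polynomial-time algorithm whose error probability tends to $0$, as $n$ grows, whenever the optimal one does, and we characterize these instances by maximum flows and reachability. If the accuracies are also bounded away from $1$, an optimal error $\eps$ yields an error of at most $2\eps^{c}$ for a constant $c>0$. In contrast, on connected undirected networks with accuracies arbitrarily close to $1/2$, it is NP-hard to distinguish a success probability close to $1$ from one that barely exceeds $1/2$. The factor $1/2$ is thus optimal there unless $P=NP$. Lastly, for arbitrary networks with accuracies bounded away from $0$ and $1$, a vanishing error can be reached in polynomial time if the optimal error is $\exp(-\omega(\log^6 n))$, while an optimal error of $\exp(-c'\log^2 n)$ does not suffice for some $c'>0$, unless $P=NP$.
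\end{abstract}

\section{Introduction}

\emph{Liquid Democracy} (LD) lets a voter hand her vote, together with all the votes she has received, to one of her neighbors in a social network. The voters who do not delegate are called \emph{gurus}, and each of them casts all the votes that reach her. When the election has a \emph{ground truth}, delegations have two opposite effects. They move votes towards better informed voters, but they also reduce the number of independent opinions on which the outcome rests.

Kahng, Mackenzie and Procaccia~\cite{KMP} showed that local delegation rules cannot balance these effects on all networks. Caragiannis and Micha~\cite{CM} then asked whether a central coordinator can. They introduced the \emph{Optimal Delegation Problem} (ODP), in which the probability of electing the ground truth is to be maximized, and proved it NP-hard to approximate within an additive term of $1/16$. Becker, D'Angelo, Delfaraz and Gilbert~\cite{BDDG} ruled out every approximation factor $(\ln n)^{-C}$ for $n$ voters. Their instances are poorly connected and contain \emph{misinformed} voters, who are right with probability below $1/2$. Removing either feature gives a $1/2$-approximation: without misinformation everybody votes directly, and in a strongly connected network everybody delegates to the most accurate voter. Becker et al.\ therefore proposed education and connectivity as two remedies, and asked for further algorithms with provable guarantees.

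However, a $1/2$-approximation promises no more than a fair coin. The hope behind LD, as behind Condorcet's jury theorem, is to be right with probability close to $1$. This leads to the question of this paper: \emph{if some delegations elect the ground truth almost surely, can we find such delegations in polynomial time?}

\paragraph{Our Contribution.}
Let $\err^*$ be the smallest probability of a wrong decision that delegations can achieve. We prove three results.

First, connectivity is not enough (Theorem~\ref{thm:hard}). For every $\eps>0$, it is NP-hard to distinguish $\err^*\le\eps$ from $\err^*\ge 1/2-\eps$ on connected undirected networks in which all accuracies are within $\eps$ of $1/2$. Hence, unless $P=NP$, no polynomial-time algorithm has a better constant ratio on strongly connected networks than appointing a dictator. The gap between $\eps$ and $1/4-\eps$ remains hard even if the network is $n^{1-\eps}$-connected.

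Second, the absence of misinformation is enough, whatever the network (Theorem~\ref{thm:jury}). We give a polynomial-time algorithm whose error vanishes on every growing sequence of such instances on which $\err^*$ vanishes. We also give an explicit necessary and sufficient condition for this to happen, that is, a jury theorem for optimal delegations. If the accuracies lie in $[1/2,1-\beta]$, the error of the algorithm is at most $2(\err^*)^{c}$, where $c>0$ depends only on $\beta$.

Third, misinformation costs a polylogarithmic factor in the error exponent. If the accuracies lie in $[\beta,1-\beta]$, we achieve an error of $2(\err^*)^{c/\log^6 n}$ on every network (Theorem~\ref{thm:general}). Our reduction shows that $\log^6 n$ cannot be replaced by $o(\log^2 n)$ unless $P=NP$.

\section{Related Work}

Berend and Paroush~\cite{BP} characterized the sequences of accuracies $p_v$ for which direct majority voting is asymptotically correct. Without misinformation, their condition reads $\sum_v(p_v-1/2)/\sqrt n\to\infty$. This is our jury theorem for the network without arcs. Nitzan and Paroush~\cite{NP} determined the optimal voting weights when these can be chosen freely. Zhang and Grossi~\cite{ZG} realize such weights on complete networks by letting voters split their votes.

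Positive results for LD are known for a non-local mechanism with accuracies bounded away from $0$ and $1$~\cite{KMP}, for random models of delegation~\cite{BHH}, for local mechanisms on particular classes of graphs~\cite{CGS}, and for votes correlated by a common signal~\cite{GSS}. The trade-off between the mean and the variance of the tally is central to these works, as it is to ours. Their benchmark is direct voting, whereas ours is the best delegation. Armstrong, Alouf-Heffetz and Talmon~\cite{AAT} extended the NP-hardness of ODP to votes that decay along delegations. We know of no earlier approximation guarantee for ODP on general networks beyond the two in~\cite{BDDG}.

G\"olz et al.~\cite{GKMP} observed that delegations are confluent flows, and used the algorithm of Chen et al.~\cite{CKL} to limit the largest voting weight. We also rely on~\cite{CKL}, but we need trees of many different sizes at once. Confluent flows with non-uniform capacities are studied in~\cite{SVW,SV}, where the conflict between heavy and light paths is already a source of hardness. We borrow three further ideas. Splitting a weighted sum into heavy and light terms goes back to Montgomery-Smith~\cite{MS}. Our gadget is of the kind used for partitions into connected subgraphs~\cite{HPW}. The choice of the price in Section~\ref{sec:general} is a region-growing argument as in~\cite{LR}.

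\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{BDDG}. The voters are the nodes of a directed graph $G=(V,E)$, and $n=|V|\ge3$ is odd. The network is \emph{undirected} if $E$ is symmetric. Voter $v$ has a rational \emph{accuracy} $p_v$ and a \emph{bias} $\mu_v=2p_v-1$. A \emph{delegation} $d$ is a spanning forest of in-trees in $G$. Its roots are the gurus, the guru of $v$ is denoted by $g(v)$, and the \emph{weight} $w_g$ of a guru $g$ is the size of her tree.

Gurus cast independent votes $X_g\in\{-1,1\}$ with $\Pr[X_g=1]=p_g$. The ground truth is elected if the \emph{margin} $\sum_g w_gX_g$ is positive. The probability $P_d$ of this event can be computed in polynomial time~\cite{BDDG}.

\begin{center}
\fbox{\parbox{11cm}{\textbf{ODP}\\
\emph{Input}: A directed graph $G$ and the accuracies $(p_v)_{v\in V}$.\\
\emph{Goal}: Find a delegation $d$ that maximizes $P_d$.}}
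\end{center}

We write $\OPT=\max_dP_d$, $\err(d)=1-P_d$ and $\err^*=1-\OPT$.

\paragraph{Scores.}
For a delegation $d$, let
\[
m(d)=\sum_g w_g\mu_g=\sum_{v\in V}\mu_{g(v)},\qquad
\sigma(d)=\Big(\sum_g w_g^2\Big)^{1/2},\qquad
z(d)=\frac{m(d)}{\sigma(d)}.
\]
We call $z(d)$ the \emph{score} of $d$ and set $Z=\max\{0,\max_d z(d)\}$. Note that $\sqrt n\le\sigma(d)\le n$ and $Z\le\sqrt n$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\err(d)\le \exp(-z(d)^2/2)\qquad\text{if } z(d)\ge0.
\end{equation}
A delegation with a small error need not have a large score, but it can be turned into one that does, unless very accurate gurus carry much weight. The next two statements are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:tilt}
Let $b,\beta\in(0,1/2]$ and $k>0$, and let all accuracies be at least $b$. Let $d$ be a delegation in which the gurus of accuracy above $1-\beta$ have total weight $W_0\le n/2$. If $\err(d)<\frac14e^{-k/\beta}$, then $Z\ge b\sqrt{2k}-1-2W_0/\sqrt n$.
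\end{lemma}

\begin{corollary}\label{cor:score}
Let all accuracies lie in $[\beta,1-\beta]$, where $\beta>0$. Then $\frac14e^{-(Z+1)^2/\beta^3}\le\err^*\le e^{-Z^2/2}$. Moreover, let $C\ge2$. If $z(d)\ge Z/C$ or $Z<1$, then $\err(d)\le2(\err^*)^{\beta^3/(4C^2)}$.
\end{corollary}

\paragraph{Flows.}
A \emph{flow} is a finite family of directed paths, possibly single nodes, each with a positive \emph{mass}. The \emph{supply} of a node is the mass of the paths that start there, and its \emph{load} is the mass of the paths that contain it. A flow is \emph{confluent} if its paths run to the roots of a forest of in-trees.

\begin{theorem}[Chen et al.~\cite{CKL}]\label{thm:chen}
Consider a directed graph with $k$ sinks, and a flow to the sinks whose loads are at most $t$. One can compute in polynomial time
\begin{itemize}
\item[(a)] a confluent flow to the sinks with the same supplies and loads at most $(1+\ln k)t$;
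\item[(b)] a confluent flow to the sinks with loads at most $t$ that routes a subset of the supplies, amounting to at least a third of their total.
\end{itemize}
\end{theorem}

To apply this theorem to paths that end at a voter $v$, we add a \emph{private sink} whose only in-neighbor is $v$.

\section{Hardness of ODP on Connected Networks}\label{sec:hard}

\begin{theorem}\label{thm:hard}
For every $\eps\in(0,1/8)$ there is $c>0$ such that, among instances with all accuracies in $[1/2-\eps,1/2+\eps]$, it is NP-hard to distinguish
\begin{itemize}
\item[(a)] $\OPT\ge1-\eps$ from $\OPT\le1/2+\eps$, on connected undirected networks;
\item[(b)] $\OPT\ge1-\eps$ from $\OPT\le3/4+\eps$, on undirected networks of node connectivity at least $n^{1-\eps}$;
\item[(c)] $\OPT\ge1-\exp(-c\ln^2n)$ from $\OPT\le1/2+\eps$, on strongly connected networks.
\end{itemize}
\end{theorem}

We start from a 3-CNF formula with $k$ variables and $q$ clauses. In a \emph{yes-instance} the formula is satisfiable. In a \emph{no-instance}, every assignment falsifies at least $\eta q$ clauses. The reduction has an undirected version, with $\eta=1/q$, and a directed version, with $\eta=1/9$. Both problems are NP-hard, the second by H\aa stad's theorem~\cite{Has}.

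\paragraph{The reduction.}
Fix a small rational constant $\delta>0$ and an integer $b\ge2$. A \emph{block} consists of the following voters.
\begin{itemize}
\item There are \emph{junctions} $o_0,\dots,o_k$, and two \emph{literals} for each variable $i$. Both literals have an arc from $o_{i-1}$ and an arc to $o_i$.
\item For each clause there is a star of $(3k+1)b$ \emph{clause voters}. The leaves have arcs to the center, and the center has arcs to the literals of the clause.
\end{itemize}
A block has $Q=q(3k+1)b$ clause voters and $S\le2Q$ voters in total. A \emph{chain} consists of $N=b^2$ blocks. Its $j$-th \emph{bridge} is an arc from the last junction of block $j$ to the first junction of block $j+1$.

The network consists of $r^2$ disjoint chains and of $h$ \emph{hubs}, which have arcs to and from all other voters. Here $r$ is even, $h$ is odd, and
\[
r\ge NS/\delta,\qquad 1\le h\le (r/(2N))^2 .
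\]
In the undirected version we add the reverse of every arc.

Let $\kappa=\lceil5+\ln(2/\eta)\rceil$ and $\gamma=\delta/(\kappa r)$. Define $c_1<\dots<c_N$ by $c_{j+1}-c_j=\gamma/j$ and $\sum_jc_j=0$. The \emph{level} $\ell(v)$ of a voter is $c_j$ if she is in the $j$-th block of a chain, and $0$ if she is a hub. Clause voters have bias $\ell(v)-\gamma$, and all other voters have bias $\ell(v)$. As $c_N-c_1\le\gamma N$, all biases are at most $2\gamma N\le\delta/\sqrt h$ in absolute value. As the levels sum to zero,
\begin{equation}\label{eq:gain}
m(d)=\sum_{v\in V}\big(\mu_{g(v)}-\ell(v)\big).
\end{equation}

\paragraph{Idea of the reduction.}
By~\eqref{eq:gain}, a positive expected margin comes from moving votes forward along the chains. A satisfying assignment lets a tree cross a block without collecting its clause voters. The votes of the first $b$ blocks can then travel to block $b^2$, and each of them gains about $\gamma\ln b$. In a no-instance, a tree that crosses a block cuts off an $\eta$-fraction of the clause voters. It must absorb them or leave them with worse gurus. A tree that travels far therefore consists mostly of votes that it collected recently, and these gain only $O(\gamma\kappa)$ each. The $r^2$ independent chains turn this difference into a gap in probability.

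The following lemmas make this precise. Their proofs are in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:yes}
In a yes-instance, $Z\ge\delta\ln b/(3\kappa)$.
\end{lemma}

\begin{lemma}\label{lem:no}
In a no-instance, $Z\le2\delta$.
\end{lemma}

\begin{lemma}\label{lem:prob}
In a no-instance, $\OPT\le3/4+O(\delta^{1/4})$. If $h=1$, then $\OPT\le1/2+O(\delta^{1/4})$. The implied constants are absolute.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $\delta\le\eps$ so that the error terms in Lemma~\ref{lem:prob} are at most $\eps$. This settles the no-instances and the range of the accuracies.

For (a), use the undirected version with $h=1$ and the smallest admissible $r$. Let $b=(2q)^C$ for an integer constant $C$. As $\kappa=O(\ln 2q)$, Lemma~\ref{lem:yes} gives $Z=\Omega(\delta C)$ in a yes-instance. By~\eqref{eq:hoeffding}, $\OPT\ge1-\eps$ once $C$ is large enough.

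For (b), keep this $b$ and take the largest admissible $h$. The network is $h$-connected, and $n/h=O(N^3S)$. Since $n\ge r^2$, we obtain $h\ge n^{1-\eps}$ by letting $r$ be a large enough constant power of $2NS$.

For (c), use the directed version with $h=1$, $b=k+q$ and the smallest admissible $r$. Now $\kappa=8$ and $n$ is polynomial in $b$. Hence $Z=\Omega(\ln n)$ in a yes-instance, and~\eqref{eq:hoeffding} applies.

In all three cases the instance can be built in polynomial time.
\end{proof}

\section{Approximation Methods}\label{sec:algo}

\subsection{Networks without Misinformation}

In this subsection all accuracies are at least $1/2$. We describe an instance by two numbers.

The first measures how much weight can be spread over informed voters. For $\theta\in\{1,\frac14,\frac1{16},\dots\}$, let $V_\theta=\{v:\theta\le\mu_v<4\theta\}$. Let $M_\theta(t)$ be the largest total mass of a flow in $G$ whose paths end in $V_\theta$, whose supplies are at most $1$ and whose loads are at most $t$. This is an ordinary maximum flow. Define
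\[
\Phi(\tau)=\sum_\theta\theta\,M_\theta(\lceil\theta\tau\rceil),\qquad
\Lambda_1=\max_{\tau\in\{1,2,4,\dots\}}\frac{\Phi(\tau)}{\sqrt{n+\tau\Phi(\tau)}} .
\]
At most $n$ of the sets $V_\theta$ are nonempty, and $\Phi$ is constant once $\theta\tau\ge n$ for all of them. Hence a maximizing $\tau$ can be found in polynomial time.

The second number detects a single, almost infallible voter with a large audience. Let $n_v$ be the number of voters who can reach $v$, including $v$. With $1/0=\infty$, define
\[
\Lambda_2=\max_{v\in V}\ \min\Big\{\frac{n_v}{\sqrt n},\ \frac1{1-p_v}\Big\}.
\]

\begin{theorem}\label{thm:jury}
There is a polynomial-time algorithm that, given any network with all accuracies at least $1/2$, returns a delegation $d$ with the following properties.
\begin{itemize}
\item[(a)] For every sequence of such instances with $n\to\infty$,
\[
\err^*\to0\iff\Lambda_1+\Lambda_2\to\infty\iff\err(d)\to0 .
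\]
\item[(b)] If all accuracies are at most $1-\beta$, where $\beta>0$, then $\err(d)\le2(\err^*)^{\beta^3/14400}$.
\item[(c)] $P_d\ge(1/2+c_0)\,\OPT$ for an absolute constant $c_0>0$.
\end{itemize}
\end{theorem}

The proof rests on two lemmas, which show that $\Lambda_1$ and $Z$ agree up to a constant factor. Both use that $x\mapsto x/\sqrt{n+\tau x}$ is increasing for $x\ge0$.

\begin{lemma}\label{lem:upper}
$Z\le10\Lambda_1$.
\end{lemma}

\begin{proof}
Let $d$ be a delegation with $m=m(d)>0$, and let $\sigma=\sigma(d)$. Choose a power of two $\tau\in[2\sigma^2/m,4\sigma^2/m]$; it is at least $2$ because $m\le n\le\sigma^2$. For a guru $g\in V_\theta$, her tree carries a flow of mass $\min\{w_g,\theta\tau\}$ to $g$. The trees are disjoint, so $g$ contributes to $\Phi(\tau)$ at least
\[
\theta\min\{w_g,\theta\tau\}\ \ge\ \theta w_g-\frac{w_g^2}{4\tau}\ \ge\ \frac{\mu_gw_g}4-\frac{w_g^2}{4\tau}.
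\]
Hence $\Phi(\tau)\ge m/4-\sigma^2/(4\tau)\ge m/8$, and $\Lambda_1\ge(m/8)/\sqrt{\sigma^2+\sigma^2/2}\ge z(d)/10$.
\end{proof}

\begin{lemma}\label{lem:lower}
A delegation of score at least $\Lambda_1/6$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Fix a maximizing $\tau$. We maintain a delegation in which every tree has a \emph{credit} $c\ge0$, such that its guru has bias at least $c$ and its size is at most $\max\{1,\lceil c\tau\rceil\}$. Let $\Gamma$ be the sum, over all voters, of the credits of their trees. Initially everybody votes directly with credit $0$.

We process the nonempty sets $V_\theta$ by increasing $\theta$. Let $t=\lceil\theta\tau\rceil$. The current trees, which we call \emph{old}, have size at most $t$ and credit at most $\theta/4$. Apply Theorem~\ref{thm:chen}(b) to a flow attaining $M_\theta(t)$. The mass routed in a resulting tree is at most $t$ and at most its number of voters. After deleting leaves, we thus obtain a forest $A$ in $G$ with roots in $V_\theta$, trees of size at most $t$, and at least $M_\theta(t)/3$ voters in total.

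We lay a part of $A$ over the old delegation. Let $U$ be a set of nodes of $A$ that contains its roots and is closed under taking parents in $A$. The voters in $U$ act as in $A$, and all other voters act as in the old delegation. No cycle arises, since a path that enters $U$ stays in $U$.

Start with all nodes of $A$ in $U$. While some root $a$ of $A$ has weight above $2t$, delete from $U$ a leaf $x\ne a$ of the tree of $A[U]$ rooted at $a$. Such a leaf exists, since otherwise all followers of $a$ would come from one old tree. The voters affected by the deletion are $x$ and those who reach $x$ along old arcs. They all followed $a$, and there are at most $t$ of them. Thus $a$ keeps a weight above $t$, and no other root of $A$ loses weight.

In the end, every root of $A$ has weight at most $2t$, and it either has weight above $t$ or keeps its whole tree of $A$. Trim each of these new trees that exceeds size $t$ down to size $t$, by repeatedly turning a leaf into a direct voter of credit $0$. Give the new trees credit $\theta$. The remaining trees are parts of old trees with the same gurus, and they keep their credits.

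Let $y$ be the total size of the new trees. Then $y\ge M_\theta(t)/3$, and at most $2y$ voters lost their old credit. So $\Gamma$ grows by at least $\theta y-2y\theta/4\ge\theta M_\theta(t)/6$.

The final delegation $d$ has $m(d)\ge\Gamma\ge\Phi(\tau)/6$. A tree of credit $c$ has size at most $1+c\tau$, so $\sigma(d)^2\le n+\tau\Gamma$. Therefore $z(d)\ge\Gamma/\sqrt{n+\tau\Gamma}\ge\Lambda_1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jury}]
Let $d_1$ be the delegation of Lemma~\ref{lem:lower}. By Lemma~\ref{lem:upper}, $z(d_1)\ge Z/60$. Let $v$ attain $\Lambda_2$, and let $d_2$ be a delegation in which all $n_v$ voters who can reach $v$ have guru $v$ and the others vote directly. By Hoeffding's inequality,
\begin{equation}\label{eq:two}
\err(d_1)\le e^{-\Lambda_1^2/72},\qquad \err(d_2)\le1/\Lambda_2+e^{-\Lambda_2^2/2}.
\end{equation}
The algorithm returns the better of the two, except that it uses exhaustive search if $n$ is below a constant fixed later. Part (b) follows from Corollary~\ref{cor:score} with $C=60$.

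We claim that, for every $x\ge4$,
\begin{equation}\label{eq:converse}
Z<x,\quad\Lambda_2<x,\quad n\ge100x^6\quad\Longrightarrow\quad\err^*\ge\tfrac14\exp(-288x^7).
\end{equation}
Take an optimal delegation, and let $W_0=y\sqrt n$ be the total weight of its gurus of accuracy above $1-1/x$. Each of them has bias at least $1/2$ and, as $\Lambda_2<x$, weight below $x\sqrt n$. Keeping only their trees and letting everybody else vote directly shows that $x>Z\ge(y/2)/\sqrt{xy+1}$. Hence $y\le5x^3$ and $W_0\le n/2$. If the conclusion of~\eqref{eq:converse} failed, Lemma~\ref{lem:tilt} with $b=1/2$, $\beta=1/x$ and $k=288x^6$ would give $Z\ge12x^3-1-10x^3>x$. This proves the claim.

For (a), suppose that $\Lambda_1+\Lambda_2$ is bounded along a subsequence. Then so is $Z$, and~\eqref{eq:converse} shows that $\err^*\not\to0$. If instead $\Lambda_1+\Lambda_2\to\infty$, then $\err(d)\to0$ by~\eqref{eq:two}, and this implies $\err^*\to0$.

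For (c), let $x=200$ and use exhaustive search if $n<100x^6$. If $Z\ge x$ or $\Lambda_2\ge x$, then $P_d\ge3/4$ by Lemma~\ref{lem:upper} and~\eqref{eq:two}. Otherwise $\OPT$ is bounded away from $1$ by~\eqref{eq:converse}, while $P_d\ge1/2$ because $n$ is odd and no voter is misinformed.
\end{proof}

\subsection{Networks with Misinformation}\label{sec:general}

We now allow negative biases. Let $L=\lceil\log_2(2n)\rceil$ and $R=49L^2$.

\begin{theorem}\label{thm:general}
There is a polynomial-time algorithm that returns a delegation $d$ with $z(d)\ge Z/(784L^3)$ whenever $Z\ge1$. Consequently, on every network with accuracies in $[\beta,1-\beta]$, where $\beta>0$,
\[
\err(d)\le2(\err^*)^{c\beta^3/\log^6n}
\]
for an absolute constant $c>0$.
\end{theorem}

\paragraph{Idea of the algorithm.}
The expected margin may now be a small difference of two large terms, so we cannot give up a constant fraction of the flow as we did in Lemma~\ref{lem:lower}. We solve a linear program that charges a price for concentrating votes. We then round it, losing only a small fraction of the amount charged. Finally, we choose the price so that this loss is at most half of the value of the program.

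\paragraph{The linear program.}
Let $J$ be the least integer with $R^J\ge n$, and let $\alpha_j=R^{j-J}$ for $0\le j\le J$. A solution consists of a number $\tau\ge0$ and of flows $f^0,\dots,f^J$ in $G$ such that
\begin{itemize}
\item every voter has supply exactly $1$ in $f^0+\dots+f^J$;
\item for every $j$, the loads of $f^0+\dots+f^j$ are at most $t_j=\tau\alpha_j$.
\end{itemize}
Its \emph{mean} is the sum, over all paths, of the mass times the bias of the last node. Its \emph{size} is $D=\tau+\sum_j\alpha_jM_j$, where $M_j$ is the total mass of $f^j$. For a \emph{price} $s\ge0$, let $\Psi(s)$ be the maximum of the mean minus $sD$. In arc variables, this is a linear program of polynomial size.

\begin{lemma}\label{lem:relax}
$\Psi(s)\ge m(d)-14Ls\,\sigma(d)$ for every delegation $d$.
\end{lemma}

\begin{proof}
Let $\sigma=\sigma(d)$ and $\tau=7L\sigma$. Put the delegation paths of a tree of weight $w$ into $f^j$ for the least $j$ with $\tau\alpha_j\ge w$. This is feasible and has mean $m(d)$. Moreover $\alpha_j\le Rw/\tau$, by minimality if $j>0$, and because $\alpha_0\le1/n\le1/\sigma$ if $j=0$. Hence $D\le\tau+R\sigma^2/\tau=14L\sigma$.
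\end{proof}

The main step is the following rounding lemma, which is proved in Appendix~\ref{app:algo}.

\begin{lemma}\label{lem:round}
Given $s>0$ and an optimal solution of size $D$ for this price, one can compute in polynomial time a delegation $d$ with $m(d)\ge\Psi(s)-sD/(2L)$ and $\sigma(d)\le7LD$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For every power of two $\zeta\in[1,\sqrt n]$ and every $i\in\{1,\dots,L\}$, the algorithm applies Lemma~\ref{lem:round} at the price $i\Delta$, where $\Delta=\zeta/(28L^2)$. It returns the delegation with the highest score.

Let $Z\ge1$, and consider the $\zeta$ with $\zeta\le Z<2\zeta$. Lemma~\ref{lem:relax}, applied to a delegation of score $Z$, gives $\Psi(L\Delta)\ge Z-\zeta/2\ge1/2$. Since $\Psi(0)\le n\le2^L/2$, one of the prices $s=i\Delta$ satisfies $\Psi(s-\Delta)\le2\Psi(s)$. Let $D$ be the size of the optimal solution used for $s$. Evaluating this solution at the price $s-\Delta$ gives $\Psi(s-\Delta)\ge\Psi(s)+\Delta D$. Hence $\Delta D\le\Psi(s)$ and $sD\le L\Psi(s)$. The rounded delegation therefore has $m(d)\ge\Psi(s)/2\ge\Delta D/2$, and
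\[
z(d)\ge\frac{\Delta}{14L}\ge\frac Z{784L^3}.
\]
The bound on the error follows from Corollary~\ref{cor:score}.
\end{proof}

\section{Conclusion}

The two known $1/2$-approximations for ODP hide very different situations. If no voter is misinformed, a large network that can find the truth almost surely can also be organized to do so in polynomial time, and $\Lambda_1+\Lambda_2$ tells us which networks these are. If voters may be even slightly misinformed, this task is NP-hard on highly connected networks. For accuracies bounded away from $0$ and $1$, it becomes tractable again once the optimal error is $\exp(-\omega(\log^6n))$.

Some questions remain open. First, the loss in the error exponent under misinformation lies between $\log^2n$ and $\log^6n$, and we do not know its exact order. Second, our bounds on the exponent need accuracies bounded away from $0$ and $1$. Third, we did not optimize the constants, and $c_0$ in Theorem~\ref{thm:jury}(c) is minuscule, so the best ratio without misinformation is still unknown. Finally, our algorithms are centralized and know the accuracies. The construction in Lemma~\ref{lem:lower} uses each bias only up to a factor of $4$, which makes it a natural starting point for relaxing the second requirement.

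\appendix

\section{Deferred Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let $O$ be the set of gurus of accuracy at most $1-\beta$, and let $Y=W_0+\sum_{g\in O}w_gX_g$. The margin is at most $Y$, so $\Pr[Y\le0]\le\err(d)$. If all gurus in $O$ are wrong, then $Y\le0$. This has probability at least $\beta^{|O|}\ge e^{-|O|/\beta}$, so $|O|>k$. By continuity, there is $\lambda\in(0,1)$ such that the numbers $r_g=\min\{1,\lambda w_g\}$ satisfy $\sum_{g\in O}r_g^2=k$.

Call $g\in O$ \emph{heavy} if $r_g=1$, and \emph{light} otherwise. Let $W$ be the total weight of the heavy gurus, let $U=(\sum_{g\text{ light}}w_g^2)^{1/2}$, and let $A=W+\lambda U^2$. Then $\lambda A\ge k$ and $A/\lambda\ge W+U^2$, so
\begin{equation}\label{eq:A}
A^2\ge k(W+U^2).
\end{equation}

Consider a new distribution $\Pr'$, under which each $g\in O$ is independently forced to be wrong with probability $r_g$ and otherwise votes as usual. Its likelihood ratio has second moment $\prod_{g\in O}\big(1+r_g^2p_g/(1-p_g)\big)\le e^{k/\beta}$ under the original distribution. By the Cauchy--Schwarz inequality, $\Pr'[Y\le0]\le(\err(d)\,e^{k/\beta})^{1/2}<1/2$. Under $\Pr'$ the variance of $Y$ is at most $U^2$, so by Cantelli's inequality its mean is at least $-U$. That is,
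\[
W_0-W+\sum_{g\text{ light}}w_g(\mu_g-2p_g\lambda w_g)\ge-U .
\]

Let $d'$ keep the trees of the light gurus and let everybody else vote directly. All biases are at least $2b-1$, so
\[
m(d')\ge(W-W_0+2b\lambda U^2-U)+(2b-1)W-W_0=2bA-U-2W_0 .
\]
Since $W_0\le n-W_0\le W+U^2$, we have $\sigma(d')^2=U^2+W+W_0\le2(W+U^2)$. By~\eqref{eq:A}, $A\ge\sqrt{k/2}\,\sigma(d')$. As $\sigma(d')\ge\max\{U,\sqrt n\}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
The upper bound on $\err^*$ is~\eqref{eq:hoeffding}. If the lower bound failed, Lemma~\ref{lem:tilt} with $b=\beta$, $W_0=0$ and $k=(Z+1)^2/\beta^2$ would give $Z\ge\sqrt2(Z+1)-1>Z$. The lower bound implies $\ln(1/\err^*)\le2(Z^2+2)/\beta^3$, and hence
\[
2(\err^*)^{\beta^3/(4C^2)}\ge2\exp\big(-(Z^2+2)/(2C^2)\big).
\]
The right-hand side exceeds $1$ if $Z<1$. It is always at least $\exp(-Z^2/(2C^2))$, which bounds $\err(d)$ if $z(d)\ge Z/C$.
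\end{proof}

\section{Deferred Proofs from Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Fix a satisfying assignment. In each chain, the junctions and the false literals form a delegation path to the last junction, who votes. All other voters of the first $b$ blocks join this tree. In the other blocks the true literals vote, and each star delegates to a true literal of its clause. The hubs vote directly.

No term of~\eqref{eq:gain} is negative, and each voter of the first $b$ blocks contributes at least $c_N-c_b\ge\gamma\ln b$. So $m(d)\ge r^2bS\gamma\ln b$. The large tree of a chain has weight at most $bS+(2k+1)b^2\le2bS$. The squared weights of its other trees sum to at most $NS^2=b^2S^2$. Hence $\sigma(d)^2\le5r^2b^2S^2+h\le(3rbS)^2$, and $z(d)\ge r\gamma\ln b/3=\delta\ln b/(3\kappa)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Fix a delegation $d$. Call a tree \emph{local} if it contains no hub; such a tree lies in one chain. Call a voter \emph{spoiled} if her tree is not local or her guru is a clause voter. A local tree \emph{crosses} a block if it uses the two bridges at its ends, in either direction.

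We first show that if a local tree $T$ crosses a block, then at least $\eta Q$ voters of this block belong to $T$ or are spoiled. Ignoring directions, $T$ contains a path from $o_0$ to $o_k$ inside the block. Suppose that this path contains the center of a star. This is impossible in the directed version, since the center would have to delegate to two literals. In the undirected version, all $Q/q=\eta Q$ voters of this star are then in $T$ or spoiled. Otherwise, the path contains one literal of each variable. Setting these literals to false shows that at least $\eta q$ clauses have all their literals in $T$. A local tree other than $T$ that meets the star of such a clause lies inside the star. So again all voters of these stars are in $T$ or spoiled.

Now fix a chain. Let $s$ be the Euclidean norm of the weights of its local trees, and let $x$ be the number of its spoiled voters. Let $F_j$ be the number of voters of local trees whose votes pass forward over the $j$-th bridge. They belong to a single tree and come from the first $j$ blocks, so $F_j\le\min\{s,2Qj\}$. We claim that
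\begin{equation}\label{eq:chain}
\sum_j F_j/j\le\kappa s+x .
\end{equation}
We may assume $s>0$. The terms with $j\le s/(2Q)$ sum to at most $s$. Those with $s/(2Q)<j\le s/(\eta Q)$ sum to at most $s(1+\ln(2/\eta))$. For the remaining terms, call a bridge \emph{final} if it has the highest index among the bridges used by some local tree. Final bridges belong to distinct trees, so by the Cauchy--Schwarz inequality they contribute at most $s(\sum_jj^{-2})^{1/2}\le2s$.

Every non-final bridge of a local tree $T$ is followed by a block that $T$ crosses. Hence $T$ has at most $(|T|+x_T)/(\eta Q)$ such bridges, where $x_T$ counts the spoiled voters in the blocks that it crosses. No block is crossed by two trees, so
\[
\sum_{j\text{ not final}}F_j\le\sum_T|T|\,\frac{|T|+x_T}{\eta Q}\le\frac{s(s+x)}{\eta Q}.
\]
The non-final bridges with $j>s/(\eta Q)$ therefore contribute at most $s+x$. This proves~\eqref{eq:chain}.

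It remains to sum~\eqref{eq:gain}. At most $h$ trees are not local, so they contain $W\le\sqrt h\,\sigma(d)$ voters, each of whom contributes at most $\gamma N$. Over the local trees of a chain, the differences $\ell(g(v))-\ell(v)$ sum to at most $\gamma\sum_jF_j/j$. Let $W'$ be the number of voters in local trees whose guru is a clause voter; for them, $\mu_{g(v)}=\ell(g(v))-\gamma$. Over all $r^2$ chains, the values $s$ sum to at most $r\sigma(d)$, and the values $x$ sum to at most $W+W'$. Hence
\[
m(d)\le\gamma NW+\gamma\big(\kappa r\sigma(d)+W+W'\big)-\gamma W'
\le\gamma\big(\kappa r+2N\sqrt h\big)\sigma(d)\le2\delta\,\sigma(d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
Fix a delegation $d$. Local trees have weight at most $NS\le\delta r\le\delta\sigma(d)$. Divide all weights by $\sigma(d)$, and write the margin as $Y+Y'$, where $Y$ comes from the gurus of weight at most $\delta$. At most $h$ gurus contribute to $Y'$, and their biases are at most $\delta/\sqrt h$ in absolute value. Thus $|\mathbb E Y'|\le\delta$, and Lemma~\ref{lem:no} gives $\mathbb EY\le3\delta$. The $\chi^2$-divergence of their votes from fair coins is at most $e^{\delta^2}-1$. We may therefore replace these votes by fair coins, which changes $P_d$ by at most $\delta$ and makes $Y'$ symmetric.

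By the Berry--Esseen theorem, a weighted sum of independent votes with weights at most $a$ and standard deviation $v$ is within Kolmogorov distance $O(a/v)$ of the Gaussian with the same mean and variance. We distinguish three cases.
\begin{itemize}
\item Suppose that $\operatorname{Var}Y\ge\delta$. Replacing $Y$ by a Gaussian, and then its mean by $0$, decreases $\Pr[Y+Y'>0]$ by at most $O(\delta^{1/2})$. The sum is now symmetric, so $P_d\le1/2+O(\delta^{1/2})$.
\item Suppose that all weights are at most $\delta^{1/4}$. The whole margin has mean at most $3\delta$ and variance at least $1-\delta^2$, so $P_d\le1/2+O(\delta^{1/4})$.
\item Otherwise $\operatorname{Var}Y<\delta$, and some guru has weight $w>\delta^{1/4}$. By Chebyshev's inequality, $\Pr[Y\ge w]=O(\delta^{1/2})$. With probability at least $1/4$, this guru is wrong and the rest of $Y'$ is nonpositive, so that $Y'\le-w$. If $h=1$, this probability is $1/2$.\qedhere
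\end{itemize}
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:algo}}\label{app:algo}

We first combine Theorem~\ref{thm:chen}(a) with minimum-cost flow duality. The cost of a flow is the sum, over its paths, of mass times cost.

\begin{lemma}\label{lem:cost}
Consider a directed graph with at most $n$ sinks and nonnegative arc costs. Let $f$ be a flow to the sinks whose loads are at most $t$ and whose paths cost at most $\psi$ each, where $t,\psi>0$. For every $K\ge2$, one can compute in polynomial time a confluent flow to the sinks with the same supplies, loads at most $KLt$ and cost at most $\frac K{K-1}\cost(f)$, whose paths cost at most $(L+2)\psi$ each.
\end{lemma}

\begin{proof}
Let $f'$ be a cheapest flow to the sinks with the same supplies $a_v$ and loads at most $Kt$. By duality there are node tolls $y_v\ge0$, positive only where the load of $f'$ is $Kt$, such that $f'$ uses only shortest paths to the set of sinks. Here the length of a path is its cost plus the tolls of all its nodes. Let $h_v$ be the distance from $v$ to the sinks; we ignore nodes that reach no sink. Then $h_v\le y_v+\cost(v,x)+h_x$ for every arc $(v,x)$, with equality on the arcs used by $f'$, and $h_v=y_v$ at the sinks.

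For $\xi\ge0$, let
\[
C_\xi=\{v:h_v-y_v\le\xi<h_v\},\qquad a(\xi)=\sum_{v:\,h_v>\xi}a_v,\qquad I(\xi)=\int_\xi^\infty a(u)\,du=\sum_va_v(h_v-\xi)^+ .
\]
A path of $f'$ meets $C_\xi$ at most once, and only if its origin $v$ has $h_v>\xi$. All nodes of $C_\xi$ have load $Kt$, so $Kt|C_\xi|\le a(\xi)$.

For any path $P$ from $v$ to a sink, the intervals $[h_x-y_x,h_x)$ with $x\in P$ cover $[0,h_v)$, except for a set of measure at most $\cost(P)$. Thus
\begin{equation}\label{eq:cover}
\big(h_v-\xi-\cost(P)\big)^+\le\int_\xi^\infty|P\cap C_u|\,du .
\end{equation}
Sum this over the paths of $f$, weighted by mass. The right-hand sides add up to at most $t\int_\xi^\infty|C_u|\,du\le I(\xi)/K$. We obtain
\[
I(0)\le\cost(f)+I(0)/K\qquad\text{and}\qquad I(\xi+\psi)\le I(\xi)/K .
\]
The total mass is at most $nt$, so $I(0)\le\frac K{K-1}\cost(f)\le2nt\psi$. Consequently $\psi\,a((L+1)\psi)\le I(L\psi)\le t\psi$, and $C_\xi$ is empty for all $\xi\ge(L+1)\psi$. By~\eqref{eq:cover}, $h_v\le(L+2)\psi$ whenever $a_v>0$.

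Apply Theorem~\ref{thm:chen}(a) to $f'$ in the subgraph that it uses, and note that $1+\ln n\le L$. In this subgraph every path from $v$ to a sink costs at most $h_v$. So the total cost is at most $I(0)$, and all claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{Duality.} Let $y^j_v\ge0$ be optimal dual variables of the load constraints, and let $Y^j_v=y^j_v+\dots+y^J_v$. For a path $P$ ending at $g$, let $\val_j(P)=\mu_g-\sum_{x\in P}Y^j_x$. Let $u^j_v$ be the maximum of $\val_j$ over the paths starting at $v$. Both $\val_j$ and $u^j$ are nondecreasing in $j$. The dual variables of the supply constraints are
\[
\pi_v=\max_j\,(u^j_v-s\alpha_j),\qquad\text{and}\qquad\sum_v\pi_v=\Psi(s).
\]
By complementary slackness, every path $P$ of $f^j$ with origin $v$ has $\val_j(P)=u^j_v=\pi_v+s\alpha_j$.

\smallskip
\emph{Invariants.} We insert $f^0,\dots,f^J$ in this order into an initially empty forest $F$. After stage $j$, let $a_v$ be the supply of $v$ in $f^0+\dots+f^j$, and call $v$ \emph{served} if $a_v>0$. A served voter has $\pi_v\le u^j_v$. Let $F_v$ be the path from $v$ to its root. The forest is always the union of the paths of the served voters, and the \emph{mass} of a tree is the sum of its values $a_v$. We maintain that, after stage $j$,
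\begin{itemize}
\item[(i)] every tree has mass at most $Rt_j$;
\item[(ii)] $\val_j(F_v)\ge\pi_v-4Ls\alpha_j$ for every served voter $v$;
\item[(iii)] $\sum_va_v\big(\pi_v-\val_j(F_v)\big)\le\frac s{2L}\sum_{i\le j}\alpha_iM_i$;
\item[(iv)] the squared masses of the trees sum to at most $4R\sum_{i\le j}t_iM_i$.
\end{itemize}
After stage $J$, the forest is a delegation $d$ and masses are weights. Since $\val_J(F_v)\le\mu_{g(v)}$, (iii) gives the bound on $m(d)$. Moreover, (iv) gives $\sigma(d)^2\le4R\tau\sum_j\alpha_jM_j\le RD^2$. It remains to carry out stage $j$. Write $t=t_j$, $\varphi=s\alpha_j$ and $M=M_j$. By (i), the current trees have mass at most $t$.

\smallskip
\emph{Costs.} Give an arc $(x,x')$ the cost $u^j_x+Y^j_x-u^j_{x'}$, and charge $u^j_x+Y^j_x-\mu_x$ for ending at $x$. These costs are nonnegative, and a path $P$ from $v$ costs $u^j_v-\val_j(P)$ in total. The paths of $f^j$ cost $0$. Since $u^j_v\le\pi_v+\varphi$, invariant (ii) for stage $j-1$ shows that the path $F_v$ of a previously served voter costs at most
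\[
\varphi+\frac{4L\varphi}R\ \le\ \varphi':=\Big(1+\frac1{10L}\Big)\varphi .
\]
For every node $x$ of $F$, the path $F_x$ is a suffix of such a path, so it also costs at most $\varphi'$.

\smallskip
\emph{Opening trees.} Declare all trees of $F$ \emph{closed}, and provisionally stop each path of $f^j$ at its first node in a closed tree, if it has one. While some closed tree $T$ stops a mass above $t$, select exactly $t$ of this mass, splitting a path if necessary. \emph{Divert} the selected paths permanently along $T$ to its root, and declare $T$ \emph{open}. The other paths stopped at $T$ continue to their next closed tree, or to their end.

At most $M/t$ trees are opened, so the open trees have total mass at most $M$. Diverted paths avoid all trees that remain closed, and each such tree stops a mass of at most $t$.

\smallskip
\emph{Rerouting.} Supply located in a closed tree simply follows that tree. For the rest, contract each closed tree to a sink, and add $\cost(F_{x'})$ to the cost of every arc $(x,x')$ that enters it. Give every other voter a private sink, reached at her ending cost. There are at most $n$ sinks. Let $f$ consist of the modified paths of $f^j$ that start outside the closed trees, together with the paths $F_v$ that carry the old supply of the open trees.

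The flow $f$ has mass at most $2M$, and each of its paths costs at most $\varphi'\le2\varphi$. Its loads are at most $3t$: the pieces of $f^j$, the diverted suffixes and the old supply each contribute at most $t$. Apply Lemma~\ref{lem:cost} with $K=10L+1$ and $\psi=2\varphi$. The new forest consists of the closed trees and the resulting confluent paths.

\smallskip
\emph{Checking the invariants.} A tree now has mass at most $2t+3KLt\le Rt$, which is (i). The path of every served voter costs at most $2(L+2)\varphi\le4L\varphi$. As $u^j_v\ge\pi_v$, this gives (ii).

For (iii), passing from $\val_{j-1}$ to $\val_j$ does not increase the left-hand side. Before Lemma~\ref{lem:cost} is applied, the old supply keeps its paths, and each unit of new supply at $v$ uses a path $P$ with $\pi_v-\val_j(P)=\cost(P)-\varphi\le\varphi/(10L)$. The lemma then adds at most $\cost(f)/(K-1)\le4\varphi M/(10L)$. The total increase is at most $\varphi M/(2L)$, as required.

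For (iv), each new tree contains at most one closed tree. Let $x\ge0$ be the old mass of that tree and $x'$ the additional mass. Then $(x+x')^2-x^2\le2x'Rt$ by (i). The values $x'$ sum to at most $2M$, so the sum of squares grows by at most $4RtM$.
\end{proof}

\end{document}
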